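# How Near Are the Neighbors Found by a Comparison Tree?

Claude

*Autonomous unpublished manuscript*

## Abstract

A comparison tree splits a data set recursively according to which of two random pivots is closer, and answers a query by scanning one leaf. Existing guarantees for its accuracy need strong regularity conditions. We determine its worst-case accuracy on arbitrary point sets in a Euclidean space of fixed dimension. On every set of $n$ points, $O(\log n)$ triplet comparisons return one of the $\exp(O(\sqrt{\log n}))$ nearest neighbors for 99% of the leave-one-out queries. This bound is tight. There are planar sets on which 99% of the queries receive a point of rank $\exp(\Omega(\sqrt{\log n}))$, even if a leaf may hold $n^{0.99}$ points. A small change in the choice of the second pivot lowers the rank to $\exp((\log\log n)^{O(1)})$ at the same asymptotic cost. The upper bounds extend to $k$ nearest neighbors.

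## 1 INTRODUCTION

In comparison-based learning, the only available information consists of answers to questions of the form "is $x$ closer to $y$ than to $z$?". One of the simplest search structures for this setting is the generalized hyperplane tree of Uhlmann (1991). Haghiri, Ghoshdastidar and von Luxburg (2017) analyzed it with random pivots under the name **comparison tree**. The same split underlies comparison-based random forests (Haghiri et al., 2018) and the Euclidean trees of the PyNNDescent library.

Haghiri et al. (2017) bound the probability of missing the nearest neighbor under two assumptions: a bounded expansion rate for every set that could become a node, and a growth condition around the query. They ask whether these can be substantially weakened. The assumptions are fragile, since a single distant outlier raises the expansion rate to $n$.

Related methods are also analyzed under conditions on the data. The comparison-based structures of Goyal et al. (2008), Lifshits and Zhang (2009), Tschopp et al. (2011) and Houle and Nett (2015) need bounded disorder or expansion. Clarkson (1999) treats queries that are exchangeable with the data, as we do, but uses distance values and has bounds that depend on the ratio of the largest to the smallest distance. Dasgupta and Sinha (2013) bound the error of random projection trees by a potential function of the configuration. For k-d trees, Bazzani and Dasgupta (2026) prove exact recovery on uniform data and bound the leaf diameter for general densities.

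We ask what the comparison tree achieves on a Euclidean data set about which nothing is assumed. Following Ram et al. (2009), we measure an answer by its **rank** among the neighbors of the query. Rank is a natural measure here, because triplet comparisons determine it.

Our first contribution is a threshold for the worst-case rank at $\exp(\Theta(\sqrt{\log n}))$. The square root arises as follows. If a fraction $1/\ell$ of a node lies far from the rest, about $\ell$ splits pass before one of these outliers becomes a pivot. Each of these splits can halve their neighborhoods. A tree of height $\log n$ has room for $(\log n)/\ell$ such episodes, which is enough to affect most points when $\ell^2\approx\log n$. The main work is to show that no Euclidean configuration is worse. Our second contribution is a pivot rule that finds outliers sooner and provably beats the threshold.

## 2 COMPARISON TREE

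**Construction.** A node $A$ with at most $n_0$ points is a leaf. Any other node draws distinct pivots $x,y\in A$. Its left child is $\{z\in A:\|z-x\|\le\|z-y\|\}$ and its right child is the rest. We consider two ways of drawing the pivots.

* **Uniform rule** (Haghiri et al., 2017). The pair $(x,y)$ is uniform.
* **Far-pivot rule.** Let $J=\lceil 3\log_2\log_2 n\rceil$. Draw $x$ uniformly. With probability $1/2$ put $j=0$, and otherwise draw $j$ uniformly from $\{0,\dots,J\}$. Draw $2^j$ candidates independently and uniformly from $A\setminus\{x\}$. Let $y$ be the candidate farthest from $x$, taking the first one in case of a tie.

Both rules need only triplet comparisons. Preferring distant pivots is an old heuristic (Brin, 1995). In the second rule, the random number of candidates lets the tree reach small sets of outliers while staying balanced.

**Search.** The query descends to a leaf by the same comparisons, without backtracking. The search returns the $k$ points of that leaf that are closest to the query.

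## 3 THEORETICAL ANALYSIS

### 3.1 Rank Error

Let $S\subset\mathbb R^d$ consist of $n\ge3$ distinct points. We use the leave-one-out protocol from the experiments of Haghiri et al. (2017): the query $q$ is uniform in $S$, and the tree is built on $S\setminus\{q\}$. By conditioning on the unordered sample, this covers data and queries drawn independently from any distribution without atoms. Define

$$\operatorname{rank}_q(x)=\big|\{y\in S\setminus\{q\}:\|q-y\|\le\|q-x\|\}\big|.$$

Let $R_k$ be the largest rank among the $k$ returned points, with $R_k=\infty$ if the leaf has fewer than $k$ points. Probabilities refer to both $q$ and the tree. The letters $C,c$ denote positive constants that depend only on $d$ and may change from line to line.

### 3.2 Main Results

**Theorem 1 (Rank of the returned neighbors).** *Under the uniform rule, for every $S\subset\mathbb R^d$, every $n_0\ge1$ and all $1\le k<K\le n$,*

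$$\mathsf P(R_k>K)\le C\left(\frac{\sqrt{\log n}}{\log (K/k)}+\sqrt{\frac{k}{n_0}}\right).$$

In particular, leaves of size $O(k/\delta^2)$ give $R_k\le k\exp(O(\sqrt{\log n}/\delta))$ with probability $1-\delta$. The next result shows that $\sqrt{\log n}$ cannot be improved.

**Theorem 2 (Matching lower bound).** *For every $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. For all large $n$ there is a set of $n$ points in $\mathbb R^2$ on which, under the uniform rule and for every $n_0\le n^{1-\delta}$,*

$$\mathsf P\Big(R_1>\exp\big(c_\delta\sqrt{\log n}\big)\Big)\ge1-\delta .$$

Thus, for fixed $d\ge2$ and $n_0=\lceil\log n\rceil$, the worst-case probability of returning one of the $K$ nearest neighbors tends to $1$ if $\log K/\sqrt{\log n}\to\infty$, and to $0$ if this ratio tends to $0$. Theorem 2 also shows that the error bound of order $n_0^{-\alpha}$ for exact search in Haghiri et al. (2017) has no assumption-free version.

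**Theorem 3 (Far pivots).** *Under the far-pivot rule, in the setting of Theorem 1,*

$$\mathsf P(R_k>K)\le C\left(\frac{(\log\log n)^{d+4}}{\log (K/k)}+\sqrt{\frac{k}{n_0}}\right).$$

Table 1 summarizes these results.

*Table 1: Guarantees for one comparison tree, for fixed dimension and fixed failure probability.*

| Result | Pivots | Data | Rank |
|---|---|---|---|
| Haghiri et al. (2017) | uniform | expansion and query conditions | $1$ |
| Theorems 1 and 2 | uniform | worst case in $\mathbb R^d$, $d\ge2$ | $\exp(\Theta(\sqrt{\log n}))$ |
| Theorem 3 | far | worst case in $\mathbb R^d$ | $\exp(O((\log\log n)^{d+4}))$ |

**Corollary 4 (Cost).** *Under either rule, with probability at least $1-1/n$, the construction uses at most $Cn\log n$ triplet comparisons and every query uses at most $C(\log n+n_0)$.*

This follows from the height bound in Lemma 6 below. Splitting a node $A$ costs at most $2|A|$ comparisons, and selection within a leaf takes linearly many.

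The rank bound is strong enough for learning at nearly the usual nonparametric rate in the intrinsic dimension.

**Corollary 5 (Regression).** *Let the data and the query be independent draws from a distribution on $\mathbb R^d$ without atoms, whose support can be covered by $O(r^{-d_0})$ sets of diameter $r$ as $r\to0$, where $d_0>0$. Suppose the labels have a Lipschitz regression function $f$ and bounded conditional variance. Take $k=\lceil n^{2/(2+d_0)}\rceil$ and $n_0=\lceil k\log n\rceil$. With probability tending to one, the mean label of the returned points is within $n^{-1/(2+d_0)+o(1)}$ of $f(q)$.*

*Proof.* Put $K=\lceil k\exp((\log n)^{2/3})\rceil$ and $r=(K\log n/n)^{1/d_0}$. By Theorem 1 or 3, $\mathsf P(R_k>K)\to0$. Partition the support into $O(r^{-d_0})$ sets of diameter at most $r$. The query lies in a set with at most $K$ points of $S$ with probability $O(r^{-d_0}K/n)\to0$. Outside these two events, all returned points are within $r$ of $q$, so the bias is $O(r)$. The noise has variance $O(1/k)$, and Chebyshev's inequality completes the proof. ∎

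The proofs use two elementary facts. Write $\operatorname{dir}(a)=a/\|a\|$. For nonzero $a,b$,

$$\|\operatorname{dir}(a)-\operatorname{dir}(b)\|\le 2\|a-b\|/\|a\|. \tag{1}$$

By the law of cosines,

$$\|\operatorname{dir}(y-x)-\operatorname{dir}(z-x)\|<1\ \text{ and }\ \|y-x\|\le\|z-x\|\quad\Longrightarrow\quad\|z-y\|<\|z-x\|. \tag{2}$$

We fix a partition of the unit sphere into $\kappa=\kappa(d)$ classes of diameter less than $1$. Combining it with (2) is the cone argument of Stone (1977).

#### 3.2.1 Proof of Theorem 1

We state five lemmas, deduce the theorem, and then prove the lemmas. For a path from the root, we write $A_0\supset A_1\supset\dots\supset A_\tau$ for its nodes and $x_t,y_t$ for the pivots of $A_t$. The **history** at time $t$ consists of $A_0,\dots,A_t$ and the earlier pivots.

**Lemma 6 (Balanced splits).** *Grow a tree by either rule on a set $A$ of at most $n$ points. On the path of any fixed point, and for any $b\ge1$, the expected number of splits at nodes of size in $(b,2b]$ is at most $C$. Consequently $\mathsf E\sum_{t<\tau}1/|A_t|\le C/n_0$, and if $|A|>n_0$, the expected number of leaves is at most $C|A|/n_0$. Moreover, there is a power of two $T\le C\log n$ such that the height exceeds $T$ with probability at most $1/n$.*

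Fix $\eta=1/20$. A set $G$ is **narrow from** a point $x\notin G$ if the directions $\operatorname{dir}(z-x)$, $z\in G$, have diameter at most $\eta$. It is not narrow from its own points. Let $N(G)$ be the set of points of $S$ from which $G$ is not narrow. The following partition replaces the expansion condition. It is used only in the analysis.

**Lemma 7 (Narrow groups).** *For $2\le M\le n$, the set $S$ can be partitioned into at most $Cn/M$ groups of size at most $M$ such that, from any $x\in\mathbb R^d$, all but at most $D=D(d)$ groups are narrow.*

**Lemma 8 (From groups to ranks).** *Let $G$ be a group and $G'\subseteq G$. For all but at most $4k$ points $z\in G'$, there are $k$ points $z'\in G'\setminus\{z\}$ with $\operatorname{rank}_z(z')\le|N(G)|$.*

Fix a finite $\eta$-net $U$ of the unit sphere. Give each pivot pair a **type** $u\in U$ such that one of $\pm\operatorname{dir}(y-x)$ is within $\eta$ of $u$. The child toward which this vector points is the **upper** child, and the other is the **lower** child. A split **cuts** $G$ if both children meet $G$. We call $G$ **$u$-trapped** at a node if the path to that node has taken the upper child at one type-$u$ split that cuts $G$, and the lower child at another.

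**Lemma 9 (Counting leaves).** *Fix a tree, a group $G$ and an integer $m\ge0$. Mark each split at whose node $G$ is $u$-trapped, where $u$ is the type of that split. At most $(2T+2)^{|U|}2^m$ leaves meet $G$, have depth at most $T$, and have at most $m$ marked splits on their path.*

Now grow a tree on all of $S$ and follow an independent uniform point $q\in S$, whose group is $G(q)$. Given the history at time $t$, the point $q$ is uniform in $A_t$ and independent of the next pivots. Let $X$ count the steps $t<\min(\tau,T)$ at which the split is marked for $G(q)$ and $G(q)$ is narrow from both pivots.

**Lemma 10 (Few marked splits from afar).** *Under the uniform rule, $\mathsf EX\le C\sqrt T$.*

We now deduce the theorem. Put $\Lambda=K/k$. We may assume that $n$ is large, $\log\Lambda\ge\sqrt{\log n}$ and $n_0\ge k$, since otherwise the bound exceeds $1$. Then

$$(2T+2)^{|U|}\le\Lambda^{1/8}. \tag{3}$$

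Increasing $n_0$ truncates the tree and cannot increase $R_k$. So we may replace $n_0$ by $\min(n_0,\lfloor k\Lambda^{1/4}\rfloor)$, which adds at most $C/\log\Lambda$ to the bound. Set

$$M=\lceil n_0\Lambda^{1/2}\rceil,\qquad m=\lfloor\tfrac14\log_2\Lambda\rfloor,\qquad\gamma=\sqrt{k/n_0},$$

and take the groups of Lemma 7. The following three steps are valid for both pivot rules.

*Step 1: putting the query into the tree.* We couple the leave-one-out search with the path of $q$ in a tree on all of $S$ with leaf size $n_0+1$. Regard the uniform rule as drawing a single candidate. At a node $A\ni q$ with first pivot $x\ne q$, redraw from $A\setminus\{x,q\}$ every candidate equal to $q$. This gives the correct pivot law for $A\setminus\{q\}$.

The two pivot pairs can differ only if $x=q$, if $q$ is the winning candidate, or if a redrawn candidate wins afterwards. Given the history, the first two events each have probability $1/|A|$. The third has probability at most $1/(|A|-1)$, because the new candidate list is independent of which positions were redrawn. By Lemma 6, the coupling fails with probability at most $C/n_0$. From now on we use the tree on $S$ and write $G=G(q)$.

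*Step 2: the group of $q$ comes to fill a fraction $\gamma$ of a node.* Let $\sigma$ be the first $t<\tau$ with $|G\cap A_t|\ge\gamma|A_t|$, and let $\sigma=\infty$ if there is none. Let $Y$ count the steps at which $G$ is not narrow from at least one pivot. If $\tau\le T$, the path has at most $X+Y$ marked splits. Summing Lemma 9 over the groups and using (3) gives

$$\mathsf P(\tau\le T,\ X+Y\le m)\le\frac{Cn}{M}\,(2T+2)^{|U|}\,2^m\,\frac{n_0+1}{n}\le C\Lambda^{-1/8}.$$

At each step, at most $2D$ groups fail to be narrow from both pivots. By Lemma 6 and $M/(\gamma n_0)\le\Lambda$,

$$\mathsf E\big[Y\,\mathbf 1(\sigma=\infty)\big]\le 2D\,\mathsf E\sum_{t<\tau}\min\Big(\gamma,\frac{M}{|A_t|}\Big)\le C\gamma\log\Lambda .$$

Markov's inequality for $X>m/2$ and for $Y>m/2$ now yields

$$\mathsf P(\sigma=\infty)\le\frac1n+C\Lambda^{-1/8}+\frac{C\,\mathsf EX}{\log\Lambda}+C\gamma .$$

*Step 3: from that node to the leaf.* Condition on $\sigma<\infty$, on $G$, and on the history at time $\sigma$. Then $q$ is uniform in $G\cap A_\sigma$ and independent of the subtree below $A_\sigma$. This subtree has at most $C|A_\sigma|/n_0$ leaves in expectation. Apply Lemma 8 to the intersection of $G$ with each leaf. The probability that $q$ is an exceptional point is at most

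$$\frac{4k\cdot C|A_\sigma|/n_0}{\gamma|A_\sigma|}\le C\gamma .$$

If $q$ is not exceptional, then $R_k\le|N(G)|$. By Lemma 7, the sizes of the sets $N(\cdot)$ sum to at most $Dn$ over all groups. Hence $\mathsf E|N(G(q))|\le DM$, and $\mathsf P(|N(G(q))|>K)\le2D\Lambda^{-1/4}$.

Altogether,

$$\mathsf P(R_k>K)\le C\left(\frac{1+\mathsf EX}{\log\Lambda}+\sqrt{\frac k{n_0}}\right), \tag{4}$$

and Lemma 10 gives Theorem 1. It remains to prove the lemmas.

*Proof of Lemma 6.* Take any $m_0=2\kappa+3$ points, and for each point $z$ among them choose a nearest neighbor $f(z)$ among the others. By (2), each point is a nearest neighbor, ties allowed, of at most $\kappa$ points. Call $(z,w)$ blocked if $f(w)$ equals $z$ or is a nearest neighbor of $z$, or if this holds with $z$ and $w$ exchanged. At most $2(\kappa+1)m_0<m_0^2$ pairs are blocked. For an unblocked pair, the points $z,w,f(z),f(w)$ are distinct, and the pivots $f(z),f(w)$ send $z$ left and $w$ right.

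Now consider a node with at least $m_0$ points. Averaging over its subsets of size $m_0$ shows that, for random distinct $x,y,z,w$, the pivots $x,y$ send $z$ left and $w$ right with probability at least $m_0^{-4}$. Given the pivots, this probability is at most twice the fraction of points in the smaller child. So, with probability at least $c$, both children contain at least a fraction $c$ of the node. This is trivial for smaller nodes. It also holds for the far-pivot rule, which uses a uniform pair with probability at least $1/2$.

Each step on a path therefore shrinks the node by a factor $1-c$ with probability at least $c$. This proves the first claim, and summing over dyadic sizes proves the second. Summing the second claim over all points of $A$ counts the internal nodes. Finally, a given path is longer than $T$ with probability at most $n(1-c^2)^T$, and a union bound over the points bounds the height. ∎

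*Proof of Lemma 7.* The construction is in the spirit of approximate Voronoi diagrams (Har-Peled, 2001; Arya et al., 2009). For $z\in S$, take the smallest closed ball centered at $z$ that contains at least $M$ points of $S$. Scan these balls by increasing radius, and keep each one that is disjoint from those kept so far. Let $P$ be the set of kept centers, so $|P|\le n/M$. Put $s(x)=\operatorname{dist}(x,P)$. The ball of $z$ meets a kept ball that is no larger, so its radius is at least $s(z)/2$. Hence:

$(\ast)$ A subset of $S$ that contains $z$ and has diameter less than $s(z)/2$ has fewer than $M$ points.

The points of $P$ form singleton groups, each narrow from every other point. Let $\varepsilon=\eta/8$ and $L=20/\varepsilon$. For $z\in S\setminus P$, let $Q(z)$ be the set of points of $P$ within distance $Ls(z)$ of $z$. Call $z$ **remote** if $\operatorname{diam}Q(z)\le s(z)/L$, and **ordinary** otherwise.

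*Ordinary points.* Group them by $j=\lfloor\log_2s(z)\rfloor$ and by their cube in a grid of cubes of diameter $\varepsilon2^j$. By $(\ast)$, each group has fewer than $M$ points.

To count these groups, list $P$ in farthest-first order $p_1,p_2,\dots$ (Gonzalez, 1985). Let $\lambda_i$ be the distance from $p_i$ to its predecessors, with $\lambda_1=\infty$. Every point of $P$ is within $r$ of some $p_i$ with $\lambda_i>r$. For an ordinary $z$, apply this with $r=s(z)/(3L)$ to two points of $Q(z)$ at distance more than $s(z)/L$. We obtain two distinct points of $P$ within $2Ls(z)$ of $z$. The later one, $p_i$, satisfies $s(z)/(3L)<\lambda_i\le4Ls(z)$. For each $i$, this leaves at most $C$ choices of $j$ and of the cube. So there are at most $C|P|$ groups.

If $\|x-z\|\ge s(z)/2$, then the group of $z$ is narrow from $x$ by (1). Otherwise $s(z)/2<s(x)<3s(z)/2$, and for a given $x$ this leaves at most $C$ groups.

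*Remote points.* Suppose that $z,z'$ are remote, $s(z)\le s(z')$, and $Q(z)$ meets $Q(z')$. Then $Q(z)$ lies within $(1+2/L)s(z')$ of $z'$, so $Q(z)\subseteq Q(z')$. These sets therefore form a laminar family, which has at most $2|P|$ members. Fix a point $p_Q$ in each member $Q$. If $Q(z)=Q$, then $s(z)\le\|z-p_Q\|\le2s(z)$.

Classify the remote points by $Q=Q(z)$ and by the class of $\operatorname{dir}(z-p_Q)$ in a fixed finite partition of the sphere into sets of diameter at most $\varepsilon$. Sort each class by $\|z-p_Q\|$ and cut it into consecutive groups of $M$ points, of which the last may be smaller. This gives at most $n/M+C|P|$ groups.

Consider such a group, with $p=p_Q$, and let $r_1$ and $r_2$ be its smallest and largest distances to $p$. Put $r=\|x-p\|$. If $r\le\varepsilon r_1$ or $r\ge r_2/\varepsilon$, then the group is narrow from $x$ by (1). Suppose instead that

$$r_1<r/\varepsilon\quad\text{and}\quad r_2>\varepsilon r. \tag{5}$$

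Then $\operatorname{diam}Q\le r_1/L<r/20$, while every point of $P\setminus Q$ is farther than $(L/2-1)r_2>9r$ from $p$. So $Q$ is exactly the set of points of $P$ within $2s(x)$ of $x$. In particular, $x$ determines $Q$, $p$ and $r$.

In each direction class, the groups satisfying (5) are consecutive. All but the first and the last consist of $M$ points $z$ with $\varepsilon r<\|z-p\|<r/\varepsilon$. Such points have $s(z)>\varepsilon r/2$. Covering this annulus by $C$ sets of diameter $\varepsilon r/4$ and using $(\ast)$ shows that there are at most $CM$ of them. Hence at most $C$ groups satisfy (5). ∎

*Proof of Lemma 8.* We may assume $|G'|>4k$ and $N(G)\ne S$. For $z\in G'$, let $x_z$ be a point of $S\setminus N(G)$ closest to $z$. Draw an arc from $z$ to each $z'\in G'\setminus\{z\}$ with $\|z-z'\|<\|z-x_z\|$. Each such $z'$ has $\operatorname{rank}_z(z')\le|N(G)|$, so an exceptional point has out-degree at most $k-1$.

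Every subgraph on the exceptional points has average degree at most $2k-2$, so these points can be properly colored with $2k-1$ colors. If there are more than $4k$ of them, then three are pairwise non-adjacent.

Let $z,z'$ be two of these three. Write $z-x_z=ae$ and $z'-x_z=be'$ with $a,b>0$ and unit vectors $e,e'$. Then $\|e-e'\|\le\eta$ and $\|z'-z\|\ge a$, so (2) forces $b>a$. Since $z'-z=(b-a)e'+a(e'-e)$, inequality (1) puts $\operatorname{dir}(z'-z)$ within $2\eta$ of $e'$, and hence within $3\eta$ of $e$. The directions from $z$ to the other two points thus differ by at most $6\eta<1$. All three angles of the triangle would be less than $60^\circ$, which is impossible. ∎

*Proof of Lemma 9.* We encode the path. At a split that does not cut $G$, the child is forced. For each $u$, the choices at unmarked type-$u$ splits that cut $G$ are all equal, except possibly for a final opposite choice, after which $G$ is $u$-trapped. These choices are determined by the first one and by the time of the opposite one, if there is one. This gives at most $2(T+1)$ possibilities for each $u$. The choices at marked splits take $m$ further bits. ∎

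Lemma 10 rests on the following estimate. It says that a fixed set of outliers cannot stay attached to tight clusters for long.

**Lemma 11 (Outliers).** *Let $F\subseteq A\subseteq S$ with $|F|=\alpha|A|$, and let $\rho:\mathbb R^d\to[0,\infty)$ be 1-Lipschitz. Grow a tree on $A$ and follow a uniform point $q\in A$. Let $W$ count the steps $t<\min(\tau,H)$ at which*

$$q\in F\quad\text{and}\quad4\|x_t-y_t\|\le\rho(x_t)\le\|q-x_t\|. \tag{6}$$

*Under the uniform rule, $\mathsf EW\le C(\alpha H)^{1/3}$.*

*Proof of Lemma 10.* It suffices to count the steps of one type $u$. Suppose that $G$ is $u$-trapped at a node $A$ and narrow from $x\in A$, and let $z\in G$. Consider a type-$u$ split that cut $G$ and at which the path took the upper child. Its unit normal $v$ is within $\eta$ of $u$, and some $g\in G$ went to the lower child, so $\langle v,g-x\rangle\le0$. Narrowness gives $\langle u,\operatorname{dir}(z-x)\rangle\le2\eta$. The split at which the path took the lower child gives the opposite bound. Thus

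$$|\langle u,z-x\rangle|\le2\eta\|z-x\|.$$

If $x,y\in A$ form a pair of type $u$ and $G$ is narrow from both, it follows that

$$(1-\eta)\|x-y\|\le|\langle u,x-y\rangle|\le2\eta\big(2\|z-x\|+\|x-y\|\big).$$

Since $\eta=1/20$, we obtain

$$\operatorname{dist}(x,G)\ge4\|x-y\|. \tag{7}$$

Let $\mathcal F$ be any family of groups that are $u$-trapped at $A$, and let $F$ be the set of their points in $A$. For $i\le\min(2D+1,|\mathcal F|)$, let $\rho_i(x)$ be the $i$-th smallest of the distances from $x$ to the groups of $\mathcal F$. Each $\rho_i$ is 1-Lipschitz.

Consider a type-$u$ step at or below $A$ that is counted by $X$ and has $G(q)\in\mathcal F$. By (7) and Lemma 7, at most $2D$ groups of $\mathcal F$ are closer to $x_t$ than $4\|x_t-y_t\|$, and $G(q)$ is not one of them. Hence (6) holds with $\rho=\rho_i$ for the smallest $i$ such that $\rho_i(x_t)\ge4\|x_t-y_t\|$. Put $\alpha=|F|/|A|$. By Lemma 11 and the trivial bound, the expected number of such steps among the $H$ steps starting at $A$ is at most

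$$\min\big(\alpha H,\ C(\alpha H)^{1/3}\big). \tag{8}$$

Let $s$ be the first time at which $G(q)$ is $u$-trapped. The step $t=s$ contributes at most $1$. For $s<t<T$, exactly one dyadic interval $[t_0-H,t_0+H)\subseteq[0,T)$ has $s$ in its left half and $t$ in its right half. For each dyadic interval, apply (8) conditionally on the history at time $t_0$, with $\mathcal F$ the family of groups that became $u$-trapped during the left half. Put $\alpha=0$ if $t_0\ge\tau$.

For fixed $H$ there are $T/(2H)$ intervals. Their values $\mathsf E\alpha$ sum to at most $1$, because $s$ lies in at most one left half. By concavity, their total contribution is at most $\min(H,\ CT^{2/3}H^{-1/3})$. Summing over powers of two $H$, with the first bound for $H\le\sqrt T$ and the second otherwise, gives $C\sqrt T$. ∎

To prove Lemma 11, we follow the ratio of outliers to cluster points.

**Lemma 12 (Shedding distant points).** *Let $V,E\subseteq A$ satisfy $\operatorname{diam}V<\operatorname{dist}(V,E)$. Follow a uniform point of $V$, and put $r_t=|E\cap A_t|/|V\cap A_t|$. Suppose that, given the history, the pivot law at time $t$ has a mixture component of weight at least $p_t$ in which $x_t\in V$ and, given $x_t$, the pivot $y_t$ is uniform in $E\cap A_t$. Then for every $h>0$ and every stopping time $\sigma$, conditionally on the history at $\sigma$,*

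$$\mathsf E\sum_{\sigma\le t<\tau}p_t\,\mathbf 1(h/4<r_t\le h)\le C.$$

*Proof.* Given the pivots, the path enters a child with probability proportional to its number of points of $V$. So the conditional mean of $r_{t+1}$ is the number of points of $E$ in children that meet $V$, divided by $|V\cap A_t|$. This is at most $r_t$.

In the stated component, all of $V\cap A_t$ goes with $x_t$. Let $z$ be an independent uniform point of $E\cap A_t$. With probability at least $1/(2\kappa)$, the directions from $x_t$ to $y_t$ and to $z$ lie in the same class and $\|y_t-x_t\|\le\|z-x_t\|$. In that case $z$ goes with $y_t$, by (2). Hence, given the history, $r_{t+1}$ has mean at most $(1-p_t/(2\kappa))r_t$.

It follows that $\min(r_t,h)$ is a supermartingale with values in $[0,h]$. Its expected decrease is at least $p_th/(8\kappa)$ whenever $h/4<r_t\le h$. The sum is therefore at most $8\kappa$. ∎

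*Proof of Lemma 11.* We introduce an integer $I\ge1$, which equals $1$ here and will be larger in the proof of Theorem 3. Partition $\{x\in A:\rho(x)>0\}$ into **cells** according to $j=\lfloor\log_2\rho(x)\rfloor$ and the cube of $x$ in a grid of cubes of diameter $\Delta=2^j/(10I)$. For a cell $V$, with its value of $\Delta$, put

$$F_V=\{z\in F:\operatorname{dist}(z,V)>I\Delta\}.$$

Call two cells adjacent if one contains a point $x$ and the other a point $y$ with $4\|x-y\|\le\rho(x)$. Each cell is adjacent to itself. Since $\frac34\rho(x)\le\rho(y)\le\frac54\rho(x)$ for such points, each cell is adjacent to at most $CI^d$ cells.

Suppose that (6) holds with $x_t\in V$ and $y_t\in V'$. Then $V$ and $V'$ are adjacent. Also $\|q-x_t\|\ge\rho(x_t)$ and $\|q-y_t\|\ge\frac34\rho(x_t)\ge\frac35\rho(y_t)$, so $q\in F_V\cap F_{V'}$.

Let $a_t^V$ and $b_t^V$ be the fractions of $A_t$ that lie in $F_V$ and in $V$. Each pivot pair has probability at most $2/|A_t|^2$, and $2b_t^Vb_t^{V'}\le(b_t^V)^2+(b_t^{V'})^2$. So, given the history, (6) has probability at most $CI^d\sum_Va_t^V(b_t^V)^2$. Write $a_t,b_t$ for the values at the cell that contains $q$, and set them to zero if there is no such cell. Since $q\in V$ with conditional probability $b_t^V$,

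$$\mathsf EW\le CI^d\ \mathsf E\sum_{t<\min(\tau,H)}a_tb_t. \tag{9}$$

For $a\in\{1,\frac12,\frac14,\dots\}$, let $\sigma_a$ be the first time at which $|F\cap A_t|/|A_t|>a/2$. This fraction is a martingale with mean $\alpha$, so

$$\mathsf P(\sigma_a<\infty)\le\min(1,2\alpha/a). \tag{10}$$

For dyadic $a,b\le1$, consider the terms of (9) with $a_t\in(a/2,a]$ and $b_t\in(b/2,b]$. They occur only from time $\sigma_a$ on, and they sum to at most $abH$. Moreover, they have $a_t/b_t\in(h/4,h]$ for $h=2a/b$.

Condition on the cell $V$ of $q$ and on the history at $\sigma_a$. Lemma 12, with $E=F_V$ and $p_t=a_tb_t$, bounds the expected sum of these terms by $C$. Using $\min(1,abH)\le(abH)^{1/3}$, we conclude that

$$\mathsf EW\le C\sum_{a,b}\min(1,\alpha/a)\,(abH)^{1/3}\le C(\alpha H)^{1/3}.\qquad∎$$

#### 3.2.2 Proof of Theorem 2

For a small constant $c'_\delta>0$ and a large absolute constant $C'$, set

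$$\mu=\lfloor c'_\delta\sqrt{\log n}\rfloor,\quad\ell=\lceil C'\mu/\delta\rceil,\quad m=\ell2^\mu,\quad h=\lceil2\ell\log(4/\delta)\rceil,\quad\Phi=m^2(1+1/\ell).$$

Since $h\log\Phi=O_\delta(\mu^2)$, we can choose $c'_\delta$ so that $\Phi^h\le n^{\delta/2}$ for large $n$. Let $S_0$ be any set of $\lfloor n/\Phi^h\rfloor\ge n^{1-\delta}$ points in the plane with distinct heights (second coordinates).

Given $S_j$, of size $\nu$, we build $S_{j+1}$ from a template with two kinds of points.

* There are $m^2$ **sites** $(0,i)$, $1\le i\le m^2$.
* There are $w=m\nu/\ell$ **columns**. Column $l$ consists of the points $(3m^2l,\,mi)$, $1\le i\le m$.

Perturb all heights by less than $1/10$, so that they are distinct and no template point is equidistant from two others. Then replace each site by a translate of a sufficiently small scaled copy of $S_j$. The resulting set $S_{j+1}$ has $\Phi\nu$ points, with distinct heights.

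Finally, place a sufficiently small copy of $S_h$ at the origin. Add $n-|S_h|<\Phi^h$ points at distinct positive distances from the origin. This is the set $S$.

**Lemma 13 (Copies are isolated).** *Let $\Sigma\subseteq S$ be any of the copies, at any depth of the construction. The diameter of $\Sigma$ is less than its distance to $S\setminus\Sigma$. If two pivots are not both in $\Sigma$, they send all points of $\Sigma$ to the same side.*

**Lemma 14 (Columns are separated).** *Let $q$ be a column point of the template of $S_{j+1}$, and let $n_0\le|S_0|$. In a tree on $S_{j+1}\setminus\{q\}$, the leaf of $q$ contains a point of the column of $q$ with probability at most $C(\log m)/\ell$.*

The copies of $S_0$ make up a fraction at most $(1+1/\ell)^{-h}\le\delta/4$ of $S$. For large $n$, the added points make up at most another $\delta/4$. Every other point $q$ is a column point of the template of some copy $\Sigma$.

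By Lemma 13, the intersection of the search path with $\Sigma$ changes only when both pivots are in $\Sigma$. Given this event, the pivots are uniform in that intersection. Also, the search cannot stop while the intersection has more than $n_0$ points. Lemma 14 therefore applies to the search in $S$. For large enough $C'$, the leaf of $q$ misses its column with probability at least $1-\delta/2$.

The other $m-1$ points of the column are strictly closer to $q$ than all remaining points of $S$. Thus $R_1\ge m>2^\mu$ with probability at least $1-\delta$, which proves Theorem 2.

*Proof of Lemma 13.* The claim about diameters holds once the scaling factors are small. For the second claim, by induction it suffices to consider the copies of $S_j$ in $S_{j+1}$ as their scaling factor tends to zero.

If the pivots tend to different template points, the limiting bisector contains no template point. So it eventually misses every copy. If the pivots lie in the same copy, their bisector has a fixed non-vertical direction, because their heights differ. The limiting line then contains no other site. There are finitely many pivot pairs, so one scaling factor works for all of them. For the points added at the end, the limiting bisectors avoid the origin. ∎

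*Proof of Lemma 14.* Call a split clean if its pivots lie in two different copies of $S_j$. For a small scaling factor, a clean split divides $S_{j+1}$ exactly as a horizontal line divides the template. Call a node on the search path active if all earlier splits were clean and it contains a point of the column of $q$.

An active node consists of the points whose template heights lie in an interval within the range of the template, of some length $\lambda\ge m-1$. It contains $b\ge\lambda-2\ge\lambda/2\ge m/4$ copies of $S_j$. From each column it contains at most $2\lambda/(m-1)\le8b/m$ points. So it has $b\nu$ points in copies and at most $8b\nu/\ell$ points in columns. Its split fails to be clean with probability at most $16/\ell+1/b\le20/\ell$.

The size of an active node lies between $m\nu/4>n_0$ and $2m^2\nu$. Hence an active node is never a leaf, and by Lemma 6 the expected number of active nodes is at most $C\log m$. With probability at least $1-C(\log m)/\ell$, all their splits are clean. In that case the path reaches a node that misses the column of $q$. ∎

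#### 3.2.3 Proof of Theorem 3

Only the estimate for outliers changes. Put $\lambda=2^{-J}\le(\log_2n)^{-3}$.

**Lemma 15 (Outliers under far pivots).** *In the setting of Lemma 11, with $H=T$ and the far-pivot rule, $\mathsf EW\le CJ^d(\lambda T+\alpha J^4)$.*

Repeat the proof of Lemma 10 up to (8), with Lemma 15 in place of Lemma 11. Apply the resulting bound at each time $t_0<T$ to the groups that become $u$-trapped exactly at $t_0$. The corresponding values $\mathsf E\alpha$ sum to at most $1$. Therefore

$$\mathsf EX\le CJ^d(\lambda T^2+J^4)\le CJ^{d+4}.$$

We may assume that $n$ is large, $n_0\ge k$ and $\log\Lambda\ge J^{d+4}$. Then (3) holds, and (4) gives Theorem 3.

*Proof of Lemma 15.* If (6) holds, then it also holds with $y_t$ replaced by the first candidate, which forms a uniform pair with $x_t$. So (9) and (10) remain valid. We use them with $I=J+2$. The terms of the sum in (9) with $a_t\le\lambda$ or $b_t\le\lambda$ add up to at most $\lambda T$. Call the other steps relevant.

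Condition on the cell $V$ of $q$. For $1\le i\le I$, let

$$E^i=\{z\in A:\operatorname{dist}(z,V)>i\Delta\},$$

and let $g^i_t$ be the fraction of $A_t$ in $E^i$. At a relevant step, $g^1_t\le1$ and $g^I_t\ge a_t>2^{-J}$. Hence some $i\ge2$ satisfies $g^i_t\ge g_t^{i-1}/2$. Select the smallest such $i$.

Suppose $x_t\in V$. Each candidate lies in $E^{i-1}$ with probability $g=|E^{i-1}\cap A_t|/(|A_t|-1)\in(\lambda,1]$. With probability at least $c/J$, the number $s$ of candidates satisfies $1/2<sg\le1$. Given this, exactly one candidate lies in $E^{i-1}$ with probability $sg(1-g)^{s-1}\ge1/(2e)$. That candidate lies in $E^i$ with conditional probability at least $1/2$. It is then uniform in $E^i\cap A_t$, and it becomes $y_t$, because all other candidates are within $i\Delta$ of $x_t$.

So Lemma 12 applies to $E^i$, with $p_t=cb_t/J$ at the relevant steps that select $i$ and $p_t=0$ otherwise. At these steps $r_t=g^i_t/b_t$ lies in $(\lambda,1/\lambda)$, which is covered by $J$ intervals of the form $(h/4,h]$. Sum over these intervals and over $i$. From any stopping time on, the sum of $b_t$ over the relevant steps has conditional expectation at most $CJ^3$.

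By (10), the relevant steps with $a_t\in(a/2,a]$ thus contribute at most $a\cdot(2\alpha/a)\cdot CJ^3$ to the expected sum in (9). There are $J$ dyadic values $a\in(\lambda,1]$, which gives the claim. ∎

## 4 CONCLUSIONS

On Euclidean data, the comparison tree needs no expansion or density condition to return neighbors of rank $n^{o(1)}$ for most queries. Its worst-case rank is $\exp(\Theta(\sqrt{\log n}))$, and the extremal examples consist of outliers that are rarely chosen as pivots. Choosing the second pivot as the farthest of a random number of candidates removes most of this loss.

The results are asymptotic in $n$, and the constants from our proofs grow at least exponentially with $d$. It would be useful to know the true dependence on the dimension. We do not claim that Theorem 3 is tight, and some pivot rule may achieve polylogarithmic rank. Theorem 2 concerns a single tree, so the worst-case accuracy of a forest is also open, as is the effect of persistent errors in the comparisons.
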